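\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cV}{\mathcal V}
\newcommand{\BMO}{\mathrm{BMO}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Non-homogeneous stochastic LQ control with regime switching:\\ vector states, uniformly convex costs,\\ and linear BSDEs with critical BMO coefficients}
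\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

We solve the non-homogeneous stochastic linear quadratic (LQ) problem with regime switching and bounded random coefficients for a state of any dimension. The cost is assumed uniformly convex in the control, and the non-homogeneous terms square integrable. The weights may be indefinite and no smallness is required. The optimal feedback involves a linear system of backward stochastic differential equations (BSDEs) with unbounded matrix coefficients. We show that this system has a unique solution, which is as integrable as the data and is bounded when they are. We also classify the closed, scaling-invariant sets of matrices for which a linear BSDE system is well posed for all coefficients of BMO type with values in the set. The zero-order coefficient may be as large as the square of a BMO process. In particular, a linear space of first-order coefficients has this property if and only if it is simultaneously triangularizable. An asset-liability problem illustrates the control result.

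\medskip
\textbf{Keywords.} Non-homogeneous stochastic LQ problem, regime switching, linear BSDE system, BMO, extremal norm, asset-liability management.

\textbf{Mathematics Subject Classification (2020)} 93E20, 60H10, 60H30, 91G10

\section{Introduction}

Stochastic LQ control with random coefficients goes back to Bismut \cite{Bi}. Tang \cite{Ta} solved the matrix stochastic Riccati equation with positive weights. Sun, Xiong and Yong \cite{SXY} replaced positivity by uniform convexity of the cost. Their result was extended to regime switching by Wen, Li, Xiong and Zhang \cite{WLXZ}, and to Poisson jumps by Ding, Wen, Xiong and Zhang \cite{DWXZ}.

Non-homogeneous terms lead to a second equation, the adjoint BSDE. It is linear, but its coefficients contain the martingale integrand of the Riccati equation, which is only a BMO process. Without switching and with nonnegative weights, square integrable solutions are provided by Kohlmann and Tang \cite{KT}; see also Shao, Xu and Zhang \cite{SXZ}. With switching, Hu, Shi and Xu \cite[Theorem 4.1]{HSX} solved the problem for a scalar state, bounded data, nonnegative weights and a uniformly positive terminal weight, in a standard and a singular case. Their main tool \cite[Theorem 3.7]{HSX} gives a unique bounded solution of
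\[
-dY=\Big(\kappa'Y+\sum_k\beta_k'Z_k+f\Big)dt-\sum_kZ_k\,dW_k
\]
when the BMO matrices $\beta_k$ are \emph{diagonal} and $|\kappa|\le|\phi|^p$ for a BMO process $\phi$ and some $p<2$. Chen and Luo \cite{CL} treated a vector state with bounded data, nonnegative weights and a uniformly positive control weight $R$, under the condition that $|DR^{-1}D'|$ is sufficiently small.

For general BMO matrices $\beta_k$ the above system can be ill posed. Jackson and \v Zitkovi\'c \cite{JZ} gave an example of non-uniqueness and proved well-posedness for triangular matrices, up to locally small perturbations. Jackson \cite{Ja} gave an example of non-existence and further sufficient structures. Building on Delbaen and Tang \cite{DT}, he also related well-posedness to a reverse H\"older inequality for the matrix stochastic exponential. The structural conditions in these works are sufficient ones.

This paper improves both theorems of \cite{HSX}.

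First, we give a necessary and sufficient structural condition for the linear system, including the critical exponent $p=2$. Let $(\kappa,\beta)$ range over a closed set invariant under $(\kappa,\beta)\mapsto(\lambda^2\kappa,\lambda\beta)$, $\lambda\ge0$. Theorem \ref{class} shows that existence for all such coefficients is equivalent to uniqueness for all of them. Both hold exactly when each irreducible block carries a norm whose mean is not increased by the forward flow. For products of linear spaces the condition is algebraic: in a block triangular form, the diagonal blocks of $\kappa$ are skew-symmetric and those of $\beta_k$ are scalar (Corollary \ref{alg}). In \cite[Theorem 3.7]{HSX}, one may thus replace ``diagonal'' by ``simultaneously triangularizable'' and $x^p$ by any $o(x^2)$, and neither can be weakened further (Corollary \ref{growth}). The sufficiency in this last statement is essentially due to \cite{JZ}. To our knowledge, the necessity and the classification at $p=2$ are new. The proof adapts the extremal norms of Barabanov \cite{Ba}, of which Protasov \cite{Pr} studied averaged versions.

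Second, Theorem \ref{main} solves the LQ problem in every dimension under uniform convexity, for square integrable data. It removes the smallness and sign conditions of \cite{CL}, and still yields a bounded adjoint process for bounded data. The closed-loop matrices need not be triangular. Here well-posedness comes from a second moment bound supplied by optimality. Solvability of the Riccati equation under uniform convexity is known \cite{SXY,WLXZ}. We include a short proof because we need it as a system in the Brownian filtration, together with that bound.

Section \ref{sec2} formulates the control problem. Section \ref{sec3} develops the linear theory, Section \ref{sec4} solves the LQ problem, and Section \ref{sec5} contains the application.

\section{Problem formulation}\label{sec2}

Let $W$ be a $d$-dimensional Brownian motion. Let $\alpha$ be an independent Markov chain on $\cM=\{1,\dots,\ell\}$ with generator $(q_{ij})$. To treat all initial regimes together, we take $\PP(\alpha_0=i)>0$ for every $i$. The augmented filtrations of $(W,\alpha)$ and of $W$ are $\cF$ and $\cF^W$, and $\E_t=\E[\,\cdot\,|\cF^W_t]$. A prime denotes transposition and $|\cdot|$ the Frobenius norm. Sums over $k$ run from $1$ to $d$, and $c$ is a generic positive constant.

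Fix $T>0$. We use the spaces of $\cF^W$-progressive processes on $[0,T]$ with the norms
\begin{gather*}
\|Y\|_{\cS^r}=\Big\|\sup_t|Y(t)|\Big\|_{L^r},\quad
\|Z\|_{\cH^r}=\Big\|\Big(\int_0^T|Z|^2dt\Big)^{1/2}\Big\|_{L^r},\quad
\|f\|_{\cL^r}=\Big\|\int_0^T|f|dt\Big\|_{L^r},\\
\|f\|_{\cD}=\sup_t\Big\|\E_t\int_t^T|f|ds\Big\|_{L^\infty},\qquad
\|\phi\|_{\BMO}=\big\||\phi|^2\big\|_{\cD}^{1/2}.
\end{gather*}
Elements of $\cS^r$ are continuous. The last two norms do not change if $t$ ranges over stopping times.

The control space $\cU$ consists of the $\cF$-progressive $\R^m$-valued processes with $\|u\|^2=\E\int_0^T|u|^2dt<\infty$. The state takes values in $\R^n$ and satisfies
\begin{equation}\label{state}
dX=(AX+Bu+b)dt+\sum_k(C_kX+D_ku+\rho_k)dW_k,\qquad X(0)=x.
\end{equation}
The LQ problem is to find $V(x,i)=\inf_{u\in\cU}J(x,i,u)$ and a minimizer, where
\begin{align}\label{cost}
J(x,i,u)=\E\Big[&\int_0^T\big(X'QX+2u'SX+u'Ru-2w'X-2p'u\big)dt\nonumber\\
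&+X(T)'GX(T)-2g'X(T)\,\Big|\,\alpha_0=i\Big].
\end{align}
Here $G,g$ are evaluated at $\alpha_T$, and all other coefficients at $(t,\alpha_t)$. We call $(b,\rho,w,p,g)$ the \emph{data}. Up to an additive constant, \eqref{cost} includes the costs of \cite{HSX,CL}.

\begin{assumption}\label{A1}
For each $i\in\cM$, the matrices $A,B,C_k,D_k,Q,S,R$ in regime $i$ are bounded and $\cF^W$-progressive, and $G(i)$ is bounded and $\cF^W_T$-measurable. The matrices $Q,R,G$ are symmetric. Moreover $b(i),w(i)\in\cL^2$, $\rho(i),p(i)\in\cH^2$ and $g(i)\in L^2(\cF^W_T)$.
\end{assumption}

Let $X^u$ be the state when $x$ and the data vanish, and let $J^0(u)$ be the corresponding cost averaged over $\alpha_0$. Standard estimates give $\E\sup_t|X^u(t)|^2\le c\|u\|^2$.

\begin{assumption}[Uniform convexity]\label{A2}
There is $\delta>0$ such that $J^0(u)\ge\delta\|u\|^2$ for all $u\in\cU$.
\end{assumption}

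\begin{remark}\label{cases}
Both cases of \cite{HSX} are covered, in any dimension. Let $S=0$ and $Q,R,G\ge0$. If $R$ is uniformly positive, Assumption \ref{A2} is clear. Suppose instead that $G\ge\delta_0I$ and $\sum_kD_k'D_k\ge\delta_0I$ with $\delta_0>0$. The drift of $|X^u|^2$ is then at least $\frac{\delta_0}2|u|^2-c|X^u|^2$. Hence $e^{cT}\E|X^u(T)|^2\ge\frac{\delta_0}2\|u\|^2$, and Assumption \ref{A2} follows.
\end{remark}

\section{Linear BSDEs with unbounded matrix coefficients}\label{sec3}

Two systems are attached to the LQ problem. For symmetric $P,\Lambda_1,\dots,\Lambda_d$ put, in each regime,
\begin{gather*}
Q_P=Q+PA+A'P+\sum_k(C_k'PC_k+\Lambda_kC_k+C_k'\Lambda_k),\\
S_P=S+B'P+\sum_kD_k'(PC_k+\Lambda_k),\qquad R_P=R+\sum_kD_k'PD_k,\\
\Theta=-R_P^{-1}S_P,\qquad \hat A=A+B\Theta,\qquad \hat C_k=C_k+D_k\Theta .
\end{gather*}
The Riccati system is
\begin{equation}\label{Ric}
\begin{cases}
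-dP(i)=\Big[(Q_P-S_P'R_P^{-1}S_P)(i)+\sum_jq_{ij}P(j)\Big]dt-\sum_k\Lambda_k(i)dW_k,\\
P(T,i)=G(i),\qquad i\in\cM.
\end{cases}
\end{equation}
With $F=w+\Theta'p-Pb-\sum_k(\hat C_k'P+\Lambda_k)\rho_k$, the adjoint system is
\begin{equation}\label{adj}
\begin{cases}
-dK(i)=\Big[\big(\hat A'K+\sum_k\hat C_k'L_k+F\big)(i)+\sum_jq_{ij}K(j)\Big]dt-\sum_kL_k(i)dW_k,\\
K(T,i)=g(i),\qquad i\in\cM.
\end{cases}
\end{equation}
When $P$ and $R_P^{-1}$ are bounded and $\Lambda\in\BMO$, both \eqref{adj} and the linearization of \eqref{Ric} have the form
\begin{equation}\label{lin}
-dY=\Big(\kappa'Y+\sum_k\beta_k'Z_k+f\Big)dt-\sum_kZ_kdW_k,\qquad Y(T)=\xi,
\end{equation}
with $N\times N$ matrices $\kappa\in\cD$ and $\beta_k\in\BMO$. These conditions on $\kappa$ and $\beta=(\beta_1,\dots,\beta_d)$ are in force throughout this section. Note that $\kappa\in\cD$ means $|\kappa|\le|\phi|^2$ for some $\phi\in\BMO$.

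We say that $(\kappa,\beta)$ is \emph{well posed} if \eqref{lin} has exactly one solution in $\cS^\infty\times\BMO$ for every $\xi\in L^\infty(\cF^W_T)$ and $f\in\cD$. This property is unaffected by a constant change of basis.

We recall three standard inequalities; see \cite{Ka} and \cite[Section 1]{DT}. For continuous adapted $X$ and $1\le r<\infty$,
\begin{gather}
\E_t\int_t^T|f||X|ds\le\|f\|_\cD\,\E_t\sup_{s\ge t}|X(s)|,\label{carl}\\
\big\||f||X|\big\|_{\cL^r}\le c_r\|f\|_\cD\|X\|_{\cS^r},\qquad
\big\||\phi||Z|\big\|_{\cL^r}\le c_r\|\phi\|_{\BMO}\|Z\|_{\cH^r}.\label{feff}
\end{gather}
The first is integration by parts against the running maximum of $|X|$. The others follow from it and from Fefferman's inequality, by the Garsia--Neveu lemma. Since $\alpha$ is independent of $W$, \eqref{carl} also holds in the filtration $\cF$ for $\cF$-adapted $X$.

\begin{lemma}\label{energy}
Let $(Y,Z)$ satisfy \eqref{lin} with $\int_0^T|Z|^2dt<\infty$ a.s. Then
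\[
\|Z\|_{\BMO}\le c(\|Y\|_{\cS^\infty}+\|f\|_\cD),\qquad
\|Z\|_{\cH^r}\le c(\|Y\|_{\cS^r}+\|f\|_{\cL^r})\quad(2\le r<\infty),
\]
where $c$ depends only on $r$, $\|\kappa\|_\cD$ and $\|\beta\|_{\BMO}$.
\end{lemma}

\begin{proof}
For a stopping time $\sigma\ge t$, It\^o's formula gives
\[
\frac12\int_t^\sigma|Z|^2ds\le|Y(\sigma)|^2+2\int_t^\sigma\big((|\kappa|+|\beta|^2)|Y|^2+|f||Y|\big)ds-2\sum_k\int_t^\sigma Y'Z_kdW_k.
\]
Choose $\sigma$ so that the left side is bounded. For the first estimate, apply $\E_t$. For the second, take $t=0$ and $L^{r/2}$ norms, and use \eqref{feff}. The stochastic integral contributes at most $c\|Y\|_{\cS^r}\|Z\one_{[0,\sigma]}\|_{\cH^r}$, which is absorbed by Young's inequality. Finally let $\sigma\uparrow T$.
\end{proof}

Let $\Phi$ be the invertible matrix solution of
\[
d\Phi=\kappa\Phi\,dt+\sum_k\beta_k\Phi\,dW_k,\qquad\Phi(0)=I,
\]
and put $\Phi(t,s)=\Phi(s)\Phi(t)^{-1}$. Consider the condition
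\begin{equation}\tag{$M_r$}
\E_t\sup_{s\in[t,T]}|\Phi(t,s)|^r\le M\quad\text{for some constant $M$ and all }t\in[0,T].
\end{equation}
It extends to stopping times by discrete approximation from above and Fatou's lemma. If $\int_0^T(|\kappa|+|\beta|^2)dt\le a$ for a constant $a$, the usual SDE estimates give $(M_r)$ for every $r$, with $M$ depending only on $a,r,N,d$.

The next lemma is a version, for $\kappa\in\cD$, of the reverse H\"older criteria in \cite{DT,Ja}.

\begin{lemma}\label{crit}
\emph{(i)} The pair $(\kappa,\beta)$ is well posed if and only if $(M_1)$ holds.

\emph{(ii)} Let $(M_2)$ hold and $2\le r<\infty$. For $\xi\in L^r(\cF^W_T)$ and $f\in\cL^r$, equation \eqref{lin} has a unique solution in $\cS^r\times\cH^r$.

In both cases the norm of the map $(\xi,f)\mapsto(Y,Z)$ is bounded in terms of $M,r,N,\|\kappa\|_\cD$ and $\|\beta\|_{\BMO}$.
\end{lemma}

\begin{proof}
(i) By the product rule, an It\^o process $Y$ with $Y(T)=\xi$ and martingale integrand $Z$ solves \eqref{lin} if and only if $\Phi'Y+\int_0^\cdot\Phi'f\,ds$ is a local martingale. Assume $(M_1)$. For bounded $Y$ this local martingale has an integrable supremum by \eqref{carl}, so
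\begin{equation}\label{rep}
Y(t)=\E_t\Big[\Phi(t,T)'\xi+\int_t^T\Phi(t,s)'f(s)ds\Big].
\end{equation}
This proves uniqueness. By martingale representation, \eqref{rep} also defines a solution, and \eqref{carl} gives $|Y|\le M(\|\xi\|_{L^\infty}+\|f\|_\cD)$. Lemma \ref{energy} bounds $Z$.

Conversely, let $(\kappa,\beta)$ be well posed. The solution map is bounded by the closed graph theorem. Fix $t$ and a unit vector $x$, and put
\[
X=\Phi(t,\cdot)x,\qquad \zeta=|\kappa|+|\beta|^2,\qquad \sigma=\inf\Big\{s:\int_0^s\zeta\ge a\Big\}\wedge T.
\]
Solve \eqref{lin} with coefficients $(\kappa,\beta)\one_{[0,\sigma]}$, with $\xi=0$, and with $f(s)=\zeta X|X|^{-1}\one_{\{t\le s\le\sigma\}}$. The solution is given by \eqref{rep} for these coefficients. It vanishes after $\sigma$, so it also solves the equation with coefficients $(\kappa,\beta)$. Hence
\[
\E_t\int_t^{t\vee\sigma}\zeta|X|ds=x'Y(t)\le c
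\]
uniformly in $t,x,a$. Let $X^*=\sup_{[t,t\vee\sigma]}|X|$, which is integrable. The Burkholder--Davis--Gundy and Young inequalities give
\[
\E_tX^*\le1+\tfrac12\E_tX^*+c\,\E_t\int_t^{t\vee\sigma}\zeta|X|ds .
\]
Letting $a\to\infty$ proves $(M_1)$.

(ii) We first improve the exponent by Gehring's argument \cite{Ge}. Let $X^*=\sup_{[t,T]}|\Phi(t,\cdot)x|$ with $|x|=1$, and let $\lambda\ge1$. Applying $(M_2)$ at the first time that $|\Phi(t,\cdot)x|$ exceeds $\lambda$ gives
\[
\E_t[(X^*)^2\one_{\{X^*>\lambda\}}]\le M\lambda^2\,\E_t\one_{\{X^*>\lambda\}} .
\]
Take $\varepsilon=1/M$, multiply by $\varepsilon\lambda^{\varepsilon-1}$ and integrate over $[1,a]$. We obtain
\[
\E_t[(X^*)^2(X^*\wedge a)^\varepsilon]\le M+\tfrac12\E_t(X^*\wedge a)^{2+\varepsilon}.
\]
Absorbing the last term and letting $a\to\infty$ proves $(M_{2+\varepsilon})$.

Let $r_1<2$ be conjugate to $2+\varepsilon$, and let $\eta=|\xi|+\int_0^T|f|ds$. The process \eqref{rep} satisfies $|Y(t)|\le c(\E_t\eta^{r_1})^{1/r_1}$. Doob's inequality in $L^{r/r_1}$ gives $\|Y\|_{\cS^r}\le c\|\eta\|_{L^r}$, and Lemma \ref{energy} bounds $Z$. Since $\Phi\in\cS^2$, every solution in $\cS^r\times\cH^r$ satisfies \eqref{rep}.
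\end{proof}

Call a pair of processes $(\tilde\kappa,\tilde\beta)$ \emph{subcritical} if there are $\phi\in\BMO$ and constants $c_\varepsilon$ such that $|\tilde\kappa|+|\tilde\beta|^2\le\varepsilon|\phi|^2+c_\varepsilon$ for every $\varepsilon>0$. The following is the slicing argument of \cite{DT,JZ}.

\begin{lemma}\label{pert}
If $(\kappa,\beta)$ is well posed and $(\tilde\kappa,\tilde\beta)$ is subcritical, then their sum is well posed. The norm of its solution map is bounded in terms of $T$, $\|\phi\|_{\BMO}$, $(c_\varepsilon)$ and the constants in Lemma \ref{crit}. The conclusion of Lemma \ref{crit}(ii) persists when a bounded process is added to $\kappa$.
\end{lemma}

\begin{proof}
Condition $(M_1)$ passes to subintervals with the same constant. So the solution maps of $(\kappa,\beta)$ on all subintervals have a common bound. On an interval of length $h$, the map $(Y,Z)\mapsto\tilde\kappa'Y+\sum_k\tilde\beta_k'Z_k$ from $\cS^\infty\times\BMO$ to $\cD$ has norm at most $\eta+\sqrt\eta$, where $\eta=\varepsilon\|\phi\|_{\BMO}^2+c_\varepsilon h$. Choose $\varepsilon$ and then $h$ small, and apply the contraction principle on finitely many successive intervals. For the last assertion, argue in the same way using $\|\tilde\kappa'Y\|_{\cL^r}\le ch\|Y\|_{\cS^r}$.
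\end{proof}

We turn to the classification. By a \emph{cone} we mean a nonempty closed set $\cK\subset\R^{N\times N}\times(\R^{N\times N})^d$ such that $(\lambda^2\kappa,\lambda\beta)\in\cK$ whenever $(\kappa,\beta)\in\cK$ and $\lambda\ge0$. Convexity is not required. A \emph{$\cK$-coefficient} is a $\cK$-valued process in $\cD\times\BMO$.

Take a maximal chain of subspaces of $\R^N$ invariant under all the matrices $\kappa,\beta_k$ occurring in $\cK$. In a basis adapted to the chain, these matrices are block upper triangular. Each diagonal block is irreducible: its matrices have no common invariant subspace other than zero and the whole space. For a given diagonal block and a constant $\gamma\in\cK$, let $\Phi^\gamma$ be the fundamental matrix of that block. We call the block \emph{non-expanding} if there is a norm $\nu$ such that
\begin{equation}\label{nonexp}
\E\,\nu(\Phi^\gamma(t)x)\le\nu(x)\qquad\text{for all }\gamma\in\cK,\ t\ge0\text{ and }x .
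\end{equation}
Otherwise we call it \emph{expanding}.

\begin{theorem}\label{class}
For a cone $\cK$ and any such chain, the following are equivalent.
\begin{enumerate}
\item[(a)] Every diagonal block is non-expanding.
\item[(b)] The sum of any $\cK$-coefficient and any subcritical pair is well posed.
\item[(c)] For every $\cK$-coefficient and every bounded $\xi$, equation \eqref{lin} with $f=0$ has at least one solution in $\cS^\infty\times\BMO$.
\item[(d)] For every $\cK$-coefficient, equation \eqref{lin} with $\xi=0$ and $f=0$ has only the zero solution in $\cS^\infty\times\BMO$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (b) implies (c) and (d). We prove that (a) implies (b), and that (c) and (d) both fail if (a) fails.

\emph{Step 1: (a) implies (b).} Consider one non-expanding block and a $\cK$-coefficient $\gamma=(\kappa,\beta)$. Let $\Phi$ be the fundamental matrix of the block and $X=\Phi(t,\cdot)x$, with $x\ne0$. We claim that $\nu(X)$ is a supermartingale on $[t,T]$.

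If $\gamma$ is a bounded adapted step process on a deterministic partition, this follows from \eqref{nonexp} and the independence of Brownian increments. In general there are $\cK$-valued step processes $\gamma^j$ of this kind with
\[
\int_0^T(|\kappa^j-\kappa|+|\beta^j-\beta|^2)ds\to0\quad\text{in probability}.
\]
To construct them, set $\gamma$ to zero where it is large, approximate the result by bounded step processes, and move each value to a nearest point of $\cK$. The last operation at most doubles the distance to the truncated $\gamma$. By stability of linear SDEs \cite[Chapter V]{Pro}, the corresponding states converge uniformly in probability. The conditional Fatou lemma proves the claim.

Since $\nu(X)$ is positive and continuous, we can write $d\nu(X)=\nu(X)\vartheta'dW-dU$ with $U$ nondecreasing. The function $\nu$ is Lipschitz. Comparing sums of squared increments therefore gives $d\langle\nu(X)\rangle\le c|\beta|^2|X|^2ds$, so that $|\vartheta|\le c|\beta|$. Moreover
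\[
\nu(X(s))\le\nu(x)\,\mathcal E\Big(\int_t^\cdot\vartheta'dW\Big)_s .
\]
The stochastic exponential of a continuous BMO martingale is a uniformly integrable martingale. It satisfies a reverse H\"older inequality whose exponent, greater than one, and constant depend only on a bound for the BMO norm \cite[Theorems 2.3 and 3.1]{Ka}. Doob's inequality now gives $(M_1)$, so the block is well posed.

Split $Y=(Y^1,Y^2,\dots)$ according to the blocks. The transposed matrices are block lower triangular. The equation for each component therefore involves only itself and earlier components, and the latter contribute a source in $\cD$. Solving the blocks in order shows that $\gamma$ is well posed. Lemma \ref{pert} gives (b). This step did not use irreducibility.

\emph{Step 2: an extremal norm.} Fix an expanding block. Let $\cK_1$ be the compact set of $(\kappa,\beta)\in\cK$ with $|\kappa|+|\beta|^2\le1$. For a seminorm $\nu$ on the block, put
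\[
\mathcal T\nu(x)=\max_{\gamma\in\cK_1}\E\,\nu(\Phi^\gamma(1)x).
\]
Then $\mathcal T\nu$ is a seminorm, and $\mathcal T\nu\ge\nu$ because $0\in\cK_1$. The map $\mathcal T$ is continuous for uniform convergence on the unit sphere.

Consider the convex set of seminorms whose mean over the unit sphere is one. If such a seminorm attains its maximum over the sphere at $x_0$, a supporting functional at $x_0$ shows that $\nu(x)\ge\nu(x_0)|x_0'x|$. Hence these seminorms are uniformly bounded and uniformly Lipschitz on the sphere, and the set is compact. Apply Schauder's theorem to the map that sends $\nu$ to $\mathcal T\nu$ divided by its mean. We obtain $\nu\ne0$ and $\varrho\ge1$ with
\begin{equation}\label{eigen}
\mathcal T\nu=\varrho\nu .
\end{equation}

By Brownian scaling, $\Phi^{(\kappa,\beta)}(t)$ has the law of $\Phi^{(t\kappa,\sqrt t\beta)}(1)$. Thus
\begin{equation}\label{short}
\E\,\nu(\Phi^\gamma(t)x)\le\varrho\nu(x)\qquad\text{if }\gamma=(\kappa,\beta)\in\cK\text{ and }t(|\kappa|+|\beta|^2)\le1 .
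\end{equation}
If $\nu(x)=0$, then $\Phi^\gamma(t)x$ stays in the subspace $\ker\nu$ for small $t$. So do its drift and diffusion coefficients. Hence $\ker\nu$ is invariant, and irreducibility shows that $\nu$ is a norm. If $\varrho=1$, iterating \eqref{short} would give \eqref{nonexp}. Therefore $\varrho>1$.

\emph{Step 3: a coefficient for which the block is ill posed.} We follow the maximizers in \eqref{eigen}, and stop at random at exactly the rate that offsets the growth. Let $(\kappa^*(x),\beta^*(x))\in\cK_1$ be a Borel choice of maximizer in $\mathcal T\nu(x)$. Choose times $0=t_0<s_0<t_1<s_1<\cdots$ increasing to $T$, and put $h_j=s_j-t_j$. Let $E_j$ be an event of probability $1/\varrho$ determined by $W(t_{j+1})-W(s_j)$. Put $\Omega_0=\Omega$ and $\Omega_{j+1}=\Omega_j\cap E_j$.

Fix $x\ne0$. Define the coefficient and the block state $X=\Phi x$ recursively by
\[
(\kappa,\beta)=\one_{\Omega_j}\big(h_j^{-1}\kappa^*(X(t_j)),\,h_j^{-1/2}\beta^*(X(t_j))\big)\ \text{ on }[t_j,s_j),\qquad(\kappa,\beta)=0\ \text{ on }[s_j,t_{j+1}).
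\]
Then $\int_{t_j}^{t_{j+1}}(|\kappa|+|\beta|^2)ds\le\one_{\Omega_j}$. It follows that $\big\||\kappa|+|\beta|^2\big\|_\cD\le1+\sum_{j\ge0}\varrho^{-j}$, so this is a $\cK$-coefficient. Almost surely it vanishes near $T$. Each round multiplies the conditional mean of $\nu$ by at most $\varrho$, with equality along $X$, and is survived with probability $1/\varrho$. Hence, for $j\le l$ and every vector $z$,
\begin{equation}\label{balance}
\E_{t_j}\big[\one_{\Omega_l}\nu(\Phi(t_j,t_l)z)\big]\le\one_{\Omega_j}\nu(z),\qquad
\E\big[\one_{\Omega_l}\nu(X(t_l))\big]=\nu(x).
\end{equation}

\emph{Existence fails.} Suppose that the block equation with $f=0$ and $\xi=X(T)/|X(T)|$ has a bounded solution $Y$. Off $\Omega_l$ the coefficient vanishes after $t_l$, so there $X(t_l)=X(T)$ and $Y(t_l)=\xi$. The process $Y'X$ is a martingale on $[0,t_l]$, where the coefficient is bounded. Thus
\[
Y(0)'x=\sum_{j<l}\E\big[\one_{\Omega_j\setminus E_j}|X(t_{j+1})|\big]+\E\big[\one_{\Omega_l}Y(t_l)'X(t_l)\big].
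\]
The last term is bounded in $l$ by \eqref{balance}. On the other hand, $\E[\one_{\Omega_j\setminus E_j}\nu(X(t_{j+1}))]=(\varrho-1)\nu(x)$ for every $j$. The sum therefore tends to infinity, a contradiction.

\emph{Uniqueness fails.} Choose a Borel map $y$ with $y(v)'v=\nu(v)$ and $y(v)'z\le\nu(z)$ for all $v,z$. For $j\le l$ put
\[
\eta_j^l=\E_{t_j}\big[\one_{\Omega_l}\Phi(t_j,t_l)'y(X(t_l))\big].
\]
By \eqref{balance}, $|\eta^l_j|\le c\one_{\Omega_j}$ and $x'\eta_0^l=\nu(x)$. Along a diagonal subsequence in $l$, each $\eta_j^l$ converges weakly in $L^2$ to some $\eta_j$. The limits satisfy the same two relations. The map $\eta\mapsto\E_{t_j}[\Phi(t_j,t_{j+1})'\eta]$ is bounded on $L^2$ and sends $\eta^l_{j+1}$ to $\eta^l_j$, so it sends $\eta_{j+1}$ to $\eta_j$. Consequently
\[
Y(t)=\E_t[\Phi(t,t_{j+1})'\eta_{j+1}],\qquad t_j\le t\le t_{j+1},
\]
defines a continuous solution of the block equation on $[0,T)$ with $f=0$. On the $j$th interval, $|Y|\le c\one_{\Omega_j}$ with $c$ independent of $j$. Thus $Y$ is bounded, and $(Y,Z)$ vanishes near $T$ almost surely. By Lemma \ref{energy}, $Z\in\BMO$. This solution has $\xi=0$, while $x'Y(0)=\nu(x)>0$.

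\emph{Step 4: the full system.} Apply Step 3 to the first expanding block, and take zero terminal values in the other blocks. By Step 1, the earlier components of any solution vanish. The component in the chosen block would then solve the block equation, which is impossible. So (c) fails.

Next apply Step 3 to the last expanding block. Set the earlier components to zero and take the nonzero solution in this block. Solve for the later components, with zero terminal values, by Step 1. So (d) fails.
\end{proof}

For linear spaces the norm can be eliminated from the criterion.

\begin{corollary}\label{alg}
Let $\cA\subset\R^{N\times N}$ and $\cV\subset(\R^{N\times N})^d$ be linear subspaces. Every $(\cA\times\cV)$-coefficient is well posed if and only if there is a real basis and a block partition in which, for all $\kappa\in\cA$ and $\beta\in\cV$:
\begin{enumerate}
\item[(i)] the matrices $\kappa,\beta_1,\dots,\beta_d$ are block upper triangular;
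\item[(ii)] the diagonal blocks of $\kappa$ are skew-symmetric, and those of each $\beta_k$ are multiples of the identity.
\end{enumerate}
\end{corollary}

\begin{proof}
On a block satisfying (ii), $|\Phi^\gamma(t)x|$ is an exponential martingale. Step 1 above then applies with the Euclidean norm.

Conversely, by Theorem \ref{class} it suffices to consider an irreducible block with a norm $\nu$ satisfying \eqref{nonexp}. Call $x\ne0$ \emph{exposed} if there is $y$ such that $y'z\le\nu(z)$ for all $z$, with equality exactly on the ray $\R_+x$. A point $x$ of maximal Euclidean length in $\{\nu\le1\}$ is exposed, with $y=x/|x|^2$.

Let $x$ be exposed and $X=\Phi^{(0,\beta)}x$. Since $X$ is a martingale, $\E[\nu(X(t))-y'X(t)]\le0$. Hence $X$ stays on the ray $\R_+x$, and $x$ is an eigenvector of every $\beta_k$.

Applying \eqref{nonexp} to $(\pm\kappa,0)$ shows that $e^{t\kappa}$ is an isometry of $\nu$. It therefore preserves exposed points. The eigenvalue of $\beta_k$ at $e^{t\kappa}x$ is continuous in $t$ and has finitely many possible values, so it is constant. Consider the span of the orbit of $x$ under the group generated by all the $e^{t\kappa}$. It is invariant under every $\kappa$, and each $\beta_k$ acts on it as a scalar. By irreducibility it is the whole block. Finally, the isometry group of $\nu$ is compact and so preserves an inner product. In an orthonormal basis for this inner product, every $\kappa$ is skew-symmetric.
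\end{proof}

\begin{corollary}\label{growth}
Let $\cV\subset(\R^{N\times N})^d$ be a linear subspace, and let $\Upsilon:\R_+\to\R_+$ be nondecreasing. The following are equivalent.
\begin{enumerate}
\item[(i)] A pair $(\kappa,\beta)\in\cD\times\BMO$ is well posed whenever $\beta$ is $\cV$-valued and $|\kappa|\le\Upsilon(|\phi|)$ for some $\phi\in\BMO$.
\item[(ii)] The matrices occurring in $\cV$ are simultaneously triangularizable over $\R$, and $\Upsilon(x)=o(x^2)$ as $x\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Corollary \ref{alg} with $\cA=\{0\}$, triangularizability is equivalent to well-posedness of all the pairs $(0,\beta)$. If $\Upsilon(x)=o(x^2)$, then $(\kappa,0)$ is subcritical and Lemma \ref{pert} applies.

It remains to show that the growth condition is necessary. If it fails, there are $\varepsilon>0$ and $x_j\to\infty$ with $\Upsilon(x_j)\ge\varepsilon x_j^2$. Passing to a subsequence, we may assume that $h_j=1/(\varepsilon x_j^2)$ satisfies $\sum_jh_j<T$. The blocks of the cone $\{(sI,0):s\ge0\}$ are expanding. Steps 3 and 4 with these lengths $h_j$ give an ill-posed pair $(\kappa,0)$. It satisfies $|\kappa|\le\Upsilon(\phi)$ for $\phi=\sum_jx_j\one_{\Omega_j}\one_{[t_j,s_j)}$. Since $\int_{t_j}^{t_{j+1}}\phi^2ds=\varepsilon^{-1}\one_{\Omega_j}$, we have $\phi\in\BMO$.
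\end{proof}

\begin{remark}
Theorem 3.7 of \cite{HSX} is the case of diagonal matrices and $\Upsilon(x)=x^p$, $p<2$. Theorem \ref{class} also covers cones with no triangular structure. By It\^o's formula, the Euclidean norm satisfies \eqref{nonexp} on the cone defined by
\[
x'\kappa x+\tfrac12\sum_k\big(|\beta_kx|^2-(x'\beta_kx)^2\big)\le0\qquad\text{for all }|x|=1,
\]
in which every $\beta$ occurs. The theorem concerns all coefficients with values in a cone. An individual coefficient may be well posed for another reason, as in the next section.
\end{remark}

\section{Solution to the LQ problem}\label{sec4}

Suppose that $(P,\Lambda)\in\cS^\infty\times\BMO$ solves \eqref{Ric} and that $R_P$ is uniformly positive definite. Then $\Theta\in\BMO$. By \eqref{carl}, every continuous $\cF$-adapted $X$ satisfies
\begin{equation}\label{gain}
\E\int_0^T|\Theta(t,\alpha_t)X(t)|^2dt\le\sum_i\|\Theta(i)\|_{\BMO}^2\;\E\sup_t|X(t)|^2 .
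\end{equation}
Hence $\Gamma u=u-\Theta X^u$ defines a bounded operator on $\cU$. We call such a solution \emph{regular} if $\Gamma$ is onto. This says that each feedback law $u=\Theta X+v$ with $v\in\cU$ produces a control in $\cU$. Given a solution of \eqref{adj}, put
\[
\psi=p+B'K+\sum_kD_k'(L_k-P\rho_k),\qquad
\chi=\sum_k(\rho_k'P\rho_k-2L_k'\rho_k)-2K'b-\psi'R_P^{-1}\psi .
\]

\begin{theorem}\label{main}
Under Assumptions \ref{A1} and \ref{A2}, system \eqref{Ric} has a unique regular solution, and $R_P\ge\delta I$. For this solution the following hold.
\begin{enumerate}
\item[(i)] System \eqref{adj} has a unique solution $(K,L)\in\cS^2\times\cH^2$.
\item[(ii)] If $2\le r<\infty$, $b,w\in\cL^r$, $\rho,p\in\cH^r$ and $g\in L^r$, then $(K,L)\in\cS^r\times\cH^r$. If $b,w\in\cD$, $\rho,p\in\BMO$ and $g$ is bounded, then $(K,L)\in\cS^\infty\times\BMO$.
\item[(iii)] For each initial state $x$, the feedback
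\begin{equation}\label{fb}
u^*(t,X,i)=\Theta(t,i)X+R_P(t,i)^{-1}\psi(t,i)
\end{equation}
generates a control in $\cU$. For each $i$ it is optimal, and it is the only optimal control on $\{\alpha_0=i\}$. The optimal value is
\begin{equation}\label{val}
V(x,i)=x'P(0,i)x-2K(0,i)'x+\E\Big[\int_0^T\chi(t,\alpha_t)dt\,\Big|\,\alpha_0=i\Big].
\end{equation}
\end{enumerate}
\end{theorem}

The proof uses three lemmas.

\begin{lemma}\label{square}
Let $(P,\Lambda)\in\cS^\infty\times\BMO$ solve \eqref{Ric} with $R_P$ uniformly positive definite, and let $(K,L)\in\cS^2\times\cH^2$ solve \eqref{adj}. Start \eqref{state} at time $t$ from $X(t)\in L^2(\cF_t)$, with $u\in\cU$. Put $v=u-\Theta X-R_P^{-1}\psi$. Then the expected cost over $[t,T]$, given $\cF_t$, is
\[
X(t)'P(t,\alpha_t)X(t)-2K(t,\alpha_t)'X(t)+\E\Big[\int_t^T(v'R_Pv+\chi)ds\,\Big|\,\cF_t\Big].
\]
For zero data this holds with $K,L,\psi,\chi$ all equal to zero.
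\end{lemma}

\begin{proof}
Apply It\^o's formula to $X'P(s,\alpha_s)X-2K(s,\alpha_s)'X$. The compensator of the jumps of $\alpha$ cancels the $q_{ij}$ terms. Write $z=u-\Theta X$. By \eqref{Ric} and \eqref{adj}, the drift plus the running cost equals
\begin{align*}
&z'R_Pz-2z'\psi+\sum_k(\rho_k'P\rho_k-2L_k'\rho_k)-2K'b\\
&\qquad+2X'\Big[F-w-\Theta'p+Pb+\sum_k(\hat C_k'P+\Lambda_k)\rho_k\Big].
\end{align*}
The bracket vanishes by the definition of $F$, and the rest is $v'R_Pv+\chi$. We have $\E\sup|X|^2<\infty$, so $v$ is square integrable by \eqref{gain}. Thus every term in the resulting identity other than the local martingale has an integrable supremum. The local martingale is therefore a martingale.
\end{proof}

\begin{lemma}\label{apriori}
Under Assumptions \ref{A1} and \ref{A2} there is at most one regular solution. It satisfies $R_P\ge\delta I$ and
\[
\|P\|_{\cS^\infty}+\|\Lambda\|_{\BMO}+\|\Theta\|_{\BMO}+\|\Gamma^{-1}\|\le c .
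\]
For each $i$, the pair $(\hat A(i),\hat C(i))$ satisfies $(M_2)$ with constant $c$. Here $c$ depends only on $\delta$, $T$, $(q_{ij})$, the dimensions and the bounds of the matrix coefficients.
\end{lemma}

\begin{proof}
Take zero data. By Lemma \ref{square},
\begin{equation}\label{coer}
\delta\|u\|^2\le J^0(u)=\E\int_0^T(\Gamma u)'R_P\,\Gamma u\,dt .
\end{equation}
So $\Gamma$ is injective, and hence invertible.

Fix $t,i,x$ and $E\in\cF^W_t$, and put $\bar E=E\cap\{\alpha_t=i\}$. Note that $\PP(\alpha_t=i)>0$. Let $X_0$ be the uncontrolled state started at time $t$ from $x\one_{\bar E}$. For $u\in\cU$ vanishing before $t$, the controlled state on $[t,T]$ is $X=X_0+X^u$. Denote its expected cost by $J_t(u)$. Expanding the quadratic cost and using Assumption \ref{A2} gives
\begin{equation}\label{two}
J_t(u)\ge\tfrac\delta2\|u\|^2-c|x|^2\PP(\bar E),\qquad J_t(0)\le c|x|^2\PP(\bar E).
\end{equation}
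Let $\bar u=\Gamma^{-1}(\Theta X_0\one_{[t,T]})$. Before $t$, the process $X^{\bar u}$ solves a homogeneous linear SDE started at zero, so $X^{\bar u}$ and $\bar u$ vanish there. After $t$ we have $\bar u=\Theta X$. Lemma \ref{square} yields
\[
\min J_t=J_t(\bar u)=\PP(\alpha_t=i)\,\E[\one_E\,x'P(t,i)x].
\]
This determines $P$, and hence $\Lambda$. With \eqref{two}, it also gives $|P|\le c$ and $\|\bar u\|^2\le c|x|^2\PP(\bar E)$. Then \eqref{coer} gives $\|\Gamma^{-1}\|\le c$.

The state driven by $\bar u$ satisfies $\E\sup_{[t,T]}|X|^2\le c|x|^2\PP(\bar E)$. Let $\Phi_i$ be the fundamental matrix of $(\hat A(i),\hat C(i))$. On the event that $\alpha=i$ throughout $[t,T]$, we have $X=\one_E\Phi_i(t,\cdot)x$. This event is independent of $W$ and has probability $\PP(\alpha_t=i)e^{q_{ii}(T-t)}$. Therefore
\[
\E\Big[\one_E\sup_{s\ge t}|\Phi_i(t,s)x|^2\Big]\le ce^{-q_{ii}T}|x|^2\PP(E),
\]
which proves $(M_2)$.

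Next let $v\in\cU$ be supported in $\{|\Theta(s,\alpha_s)|\le a\}$ and in a time interval of length $h$. Put $u=\Gamma^{-1}v$. Restricting the identity $v=u-\Theta X^u$ to the support of $v$ gives $\|v\|\le(1+ca\sqrt h)\|u\|$. By \eqref{coer},
\[
\E\int_0^Tv'R_Pv\,ds\ge\delta(1+ca\sqrt h)^{-2}\|v\|^2 .
\]
Both sides are additive over time intervals, so the restriction on the time support can be dropped. Let $h\to0$ and then $a\to\infty$. This gives $R_P(s,\alpha_s)\ge\delta I$. By independence, $R_P(s,i)\ge\delta I$ for every $i$.

Finally, choose $c_0$ with $P+c_0I\ge0$ and apply It\^o's formula to $|P(i)+c_0I|^2$. Since $\operatorname{tr}[(P+c_0I)S_P'R_P^{-1}S_P]\ge0$, we get
\[
\E_t\int_t^T|\Lambda(i)|^2ds\le c+c\,\E_t\int_t^T|\Lambda(i)|ds .
\]
This bounds $\Lambda$, and then $\Theta$, in $\BMO$.
\end{proof}

\begin{lemma}\label{exist}
Under Assumptions \ref{A1} and \ref{A2} a regular solution exists.
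\end{lemma}

\begin{proof}
For $\theta\in[0,1]$, replace the weights by $\theta(Q,S,R,G)+(1-\theta)(0,0,\delta I,0)$. Assumption \ref{A2} holds with the same $\delta$, so the constants of Lemma \ref{apriori} do not depend on $\theta$. At $\theta=0$ the zero solution is regular, with $\Gamma$ the identity. It suffices to pass from $\theta$ to $\theta+\varepsilon\le1$ for all $\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ does not depend on $\theta$.

Let $(P,\Lambda)$ be regular at $\theta$, with associated $R_P,\Theta,\hat A,\hat C$. For symmetric $(\Pi,\Xi)$ put
\begin{align*}
H&=Q+\Theta'S+S'\Theta+\Theta'(R-\delta I)\Theta,\\
\tilde R&=R_P+\varepsilon(R-\delta I)+\sum_kD_k'\Pi D_k,\\
\Delta&=\varepsilon\big(S+(R-\delta I)\Theta\big)+B'\Pi+\sum_kD_k'(\Pi\hat C_k+\Xi_k),
\end{align*}
where $Q,S,R$ are the original weights. Completing the square around $\Theta$ shows that $(P+\Pi,\Lambda+\Xi)$ solves the system at $\theta+\varepsilon$ exactly when $\Pi(T)=\varepsilon G$ and, in each regime $i$,
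\begin{align}\label{incr}
-d\Pi=\Big[&\Pi\hat A+\hat A'\Pi+\sum_k(\hat C_k'\Pi\hat C_k+\Xi_k\hat C_k+\hat C_k'\Xi_k)+\sum_jq_{ij}\Pi(j)\nonumber\\
&+\varepsilon H-\Delta'\tilde R^{-1}\Delta\Big]dt-\sum_k\Xi_kdW_k .
\end{align}
Without the $q_{ij}$ terms, the first line is a generator of type \eqref{lin} on $\R^{n\times n}$. Its zero-order coefficient is quadratic in $\Theta$ and lies in $\cD$. Its fundamental matrix is $\Phi_i\otimes\Phi_i$, which satisfies $(M_1)$ by Lemma \ref{apriori}. The $q_{ij}$ terms are a bounded perturbation. By Lemmas \ref{crit} and \ref{pert}, the linear system given by the first line is well posed, and its solution map has norm at most some $c_1$ independent of $\theta$. By uniqueness, this map preserves symmetry.

Choose $c_2>0$, independent of $\theta$, with $\|G\|_{L^\infty}+\|H\|_\cD\le c_2$. Consider the ball of radius $2c_1c_2\varepsilon$ in $\cS^\infty\times\BMO$. For small $\varepsilon$ we have $\tilde R\ge\frac\delta2I$ and $\|\Delta\|_{\BMO}\le c\varepsilon$ on this ball. The map $(\Pi,\Xi)\mapsto\Delta'\tilde R^{-1}\Delta$ into $\cD$ is then bounded by $c\varepsilon^2$ and has Lipschitz constant at most $c\varepsilon$. For small $\varepsilon$, the contraction principle solves \eqref{incr} in the ball.

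The new gain is $\Theta-\tilde R^{-1}\Delta$. By \eqref{gain} applied to $\tilde R^{-1}\Delta$, the new operator differs from $\Gamma$ by at most $c\varepsilon$ in norm. Since $\|\Gamma^{-1}\|\le c$, it is invertible for small $\varepsilon$, and the new solution is regular. All the restrictions on $\varepsilon$ are independent of $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Lemmas \ref{apriori} and \ref{exist} give the assertions on \eqref{Ric}.

Stack $K(1),\dots,K(\ell)$ into one vector. Then \eqref{adj} has the form \eqref{lin}, where $\beta_k=\operatorname{diag}(\hat C_k(i))_{i\in\cM}$ and $\kappa$ is $\operatorname{diag}(\hat A(i))_{i\in\cM}$ plus a constant matrix. The block diagonal pair satisfies $(M_2)$, and hence $(M_1)$, by Lemma \ref{apriori}. Moreover
\[
|F|\le c\big(|w|+|b|+(1+|\Lambda|)(|p|+|\rho|)\big).
\]
In the first case of (ii), $F\in\cL^r$ by \eqref{feff}. In the second, $F\in\cD$ by the Cauchy--Schwarz inequality. Lemmas \ref{crit} and \ref{pert} prove (i) and (ii).

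Let $\bar X$ solve \eqref{state} with $u=0$. The state for a general control is $X=\bar X+X^u$. The feedback relation $u=\Theta X+R_P^{-1}\psi$ therefore reads
\[
\Gamma u=\Theta\bar X+R_P^{-1}\psi .
\]
The right side belongs to $\cU$ by \eqref{gain} and (i), so there is exactly one solution $u\in\cU$. Its state is the solution of the closed-loop linear SDE, by pathwise uniqueness. Lemma \ref{square} with $t=0$, together with $R_P\ge\delta I$, proves (iii).
\end{proof}

\section{Application to mean-variance asset-liability management}\label{sec5}

In \cite{HSX} the liability grows at the interest rate, up to bounded additive terms, so that the surplus is a scalar state. Theorem \ref{main} allows the liability to have its own random growth rate and proportional volatility. Let the asset value $X_1$ and the liability $X_2$ satisfy
\[
dX_1=(r_0X_1+\mu'u)dt+u'\sigma\,dW,\qquad dX_2=(aX_2+a_0)dt+(\zeta X_2+\zeta_0)'dW,
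\]
where $u$ is the vector of amounts held in $m$ stocks. In each regime, let $r_0,\mu,\sigma,a,\zeta$ be bounded and $\cF^W$-progressive, with $\sigma\sigma'$ uniformly positive definite, and let $a_0\in\cL^2$ and $\zeta_0\in\cH^2$. Fix the initial state and the initial regime $i$, and write $\E^i=\E[\,\cdot\,|\alpha_0=i]$. With $e=(1,-1)'$, the problem is
\begin{equation}\label{mv}
\text{minimize }\ \E^i(e'X(T)-z)^2\quad\text{over }u\in\cU\text{ with }\E^i[e'X(T)]=z .
\end{equation}

Consider first $\Psi(\lambda)=\min_u\E^i(e'X(T)-\lambda)^2$. Up to the constant $\lambda^2$, this is \eqref{cost} with $G=ee'$, $g=\lambda e$ and no running cost. Here $R=0$ and $G$ is singular, so neither case of Remark \ref{cases} applies directly. However, $X_2^u=0$ and so $J^0(u)=\E X_1^u(T)^2$. Assumption \ref{A2} thus follows from that remark applied to $X_1$ alone.

The solution of \eqref{adj} is affine in $\lambda$. Hence \eqref{val} gives
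\[
\Psi(\lambda)=v_0-2v_1\lambda+v_2\lambda^2,\qquad v_2=1-\E^i\int_0^T\psi_1'R_P^{-1}\psi_1dt,
\]
where $\psi_1$ is the process $\psi$ for $g=e$ and all other data zero. By \eqref{val} again, $v_2=\min_u\E^i(X_1^u(T)-1)^2$. So $v_2<1$ unless all portfolios give the same expected surplus.

\begin{theorem}
Suppose that $v_2<1$. For every $z\in\R$, problem \eqref{mv} is solved by the feedback \eqref{fb} with $\lambda^*=(z-v_1)/(1-v_2)$. The minimal variance is
\[
v_0-z^2+\frac{(z-v_1)^2}{1-v_2}.
\]
\end{theorem}

\begin{proof}
Let $X$ be the optimal state for $\Psi(\lambda)$. For every $s\in\R$,
\[
\Psi(\lambda+s)\le\Psi(\lambda)-2s\big(\E^i[e'X(T)]-\lambda\big)+s^2 ,
\]
with equality at $s=0$. Comparing derivatives gives $\E^i[e'X(T)]=v_1+(1-v_2)\lambda$, which equals $z$ at $\lambda=\lambda^*$. For any portfolio satisfying the constraint, the variance is $\E^i(e'X(T)-\lambda^*)^2-(\lambda^*-z)^2$. The stated feedback therefore minimizes it, and the minimum is $\Psi(\lambda^*)-(\lambda^*-z)^2$.
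\end{proof}

\begin{thebibliography}{99}

\bibitem{Ba} N. E. Barabanov, Lyapunov indicator of discrete inclusions I--III, \emph{Autom. Remote Control} 49 (1988).

\bibitem{Bi} J.-M. Bismut, Linear quadratic optimal stochastic control with random coefficients, \emph{SIAM J. Control Optim.} 14 (1976), 419--444.

\bibitem{CL} Y. Chen and P. Luo, Non-homogeneous stochastic linear-quadratic optimal control problems with multi-dimensional state and regime switching, arXiv:2404.00382.

\bibitem{DT} F. Delbaen and S. Tang, Harmonic analysis of stochastic equations and backward stochastic differential equations, \emph{Probab. Theory Related Fields} 146 (2010), 291--336.

\bibitem{DWXZ} K. Ding, J. Wen, J. Xiong and X. Zhang, Stochastic Riccati equations with jumps for indefinite linear-quadratic control: a stochastic value-flow approach, arXiv:2605.13204.

\bibitem{Ge} F. W. Gehring, The $L^p$-integrability of the partial derivatives of a quasiconformal mapping, \emph{Acta Math.} 130 (1973), 265--277.

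\bibitem{HSX} Y. Hu, X. Shi and Z. Q. Xu, Non-homogeneous stochastic LQ control with regime switching and random coefficients, \emph{Math. Control Relat. Fields}, doi:10.3934/mcrf.2023021; arXiv:2201.01433.

\bibitem{Ja} J. Jackson, The reverse H\"older inequality for matrix-valued stochastic exponentials and applications to quadratic BSDE systems, arXiv:2202.13886.

\bibitem{JZ} J. Jackson and G. \v Zitkovi\'c, Existence and uniqueness for non-Markovian triangular quadratic BSDEs, \emph{SIAM J. Control Optim.} 60 (2022); arXiv:2101.12302.

\bibitem{Ka} N. Kazamaki, \emph{Continuous Exponential Martingales and BMO}, Lecture Notes in Math. 1579, Springer, 1994.

\bibitem{KT} M. Kohlmann and S. Tang, Multidimensional backward stochastic Riccati equations and applications, \emph{SIAM J. Control Optim.} 41 (2003), 1696--1721.

\bibitem{Pr} V. Yu. Protasov, Extremal $L_p$-norms of linear operators and self-similar functions, \emph{Linear Algebra Appl.} 428 (2008), 2339--2356.

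\bibitem{Pro} P. Protter, \emph{Stochastic Integration and Differential Equations}, 2nd ed., Springer, 2004.

\bibitem{SXZ} G. Shao, Z. Q. Xu and Q. Zhang, Stochastic LQ optimal control with random coefficients and a terminal mean-field cost, arXiv:2605.26721.

\bibitem{SXY} J. Sun, J. Xiong and J. Yong, Indefinite stochastic linear-quadratic optimal control problems with random coefficients: closed-loop representation of open-loop optimal controls, \emph{Ann. Appl. Probab.} 31 (2021), 460--499.

\bibitem{Ta} S. Tang, General linear quadratic optimal stochastic control problems with random coefficients: linear stochastic Hamilton systems and backward stochastic Riccati equations, \emph{SIAM J. Control Optim.} 42 (2003), 53--75.

\bibitem{WLXZ} J. Wen, X. Li, J. Xiong and X. Zhang, Stochastic linear-quadratic optimal control problems with random coefficients and Markovian regime switching system, \emph{SIAM J. Control Optim.} 61 (2023); arXiv:2202.04880.

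\end{thebibliography}
\end{document}
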